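\documentclass[11pt,a4paper]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage{setspace}

\newtheorem{obs}{Observation}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PoA}{\mathrm{PoA}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{From Disaggregated Observations to Inefficiency: The Worst Case of Adaptive Pigouvian Pricing in Linear Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}
\begin{quote}
{\small We ask how much a planner who always charges his current estimate of congestion externalities can lose by observing who uses each road. All drivers share one origin and one destination, the travel time on each link is proportional to its flow, and values of time (VOT) differ by a factor of at most $\Gamma$. If the planner counts every driver at the mean VOT, the worst ratio of equilibrium cost to optimal cost is $M=(1+\sqrt\Gamma)^2/(4\sqrt\Gamma)$. We show that if he observes every driver's VOT and charges the true externalities, the worst ratio is exactly $M^2$. On suitable networks, replicator dynamics incur nearly this loss forever from all but an arbitrarily small fraction of initial states. The upper bound $M^2$ also holds if the planner observes only VOT brackets, or if he mixes the informed and uninformed tolls. For every fixed nontrivial mixture, the worst ratio has order $\Gamma^{2/3}$. On series-parallel networks, no equilibrium of any of these policies is worse than the untolled one.}
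\end{quote}
\clearpage
\onehalfspacing

\section{Introduction}
This study measures what a Pigouvian planner can lose by being well informed. When drivers have a common value of time (VOT), a planner who charges the externalities of the current state leads them to the social optimum without ever computing it \citep{sandholm2002,sandholm2005}. When VOTs differ, the externality on a road depends on who is using it, and the same policy requires disaggregated observations. \citet{fujishima2025} points out that such observations may be unhelpful. In a game with two groups and two paths, he constructs a toll that depends only on aggregate traffic and makes a targeted optimum globally stable. The fully informed toll, which he calls the {\it adaptive Pigouvian policy}, leaves an inefficient equilibrium in the same game.

That comparison does not yet show that the observations do harm. The inefficient equilibrium in the example is a saddle point, which attracts only exceptional initial states, and it is no worse than the untolled equilibrium. Moreover, the aggregate-based toll uses the solution of the nonconvex welfare problem, whereas the adaptive Pigouvian policy does not. We therefore hold the pricing rule fixed and vary only the observations. The planner never computes the optimum. He attributes a VOT to every driver and charges the externalities that these attributions imply. How does his worst equilibrium change as the attributions become more accurate?

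We answer this question in Fujishima's setting, with one origin, one destination, and link travel times proportional to flows, allowing any directed network and any number of groups. Suppose that VOTs differ by a factor of at most $\Gamma>1$, and let
\begin{equation}\label{eq:M}
M=\frac{(1+\sqrt\Gamma)^2}{4\sqrt\Gamma}.
\end{equation}
For a planner who attributes the mean VOT to everyone, the price of anarchy, that is, the worst ratio of equilibrium cost to optimal cost, is easily seen to be $M$. Our main result is that {\it full observation squares it}: the price of anarchy of the adaptive Pigouvian policy is exactly $M^2$ (Observations \ref{obs:upper} and \ref{obs:tight}). For $\Gamma=9$, the worst excess cost rises from $33$ to $78$ percent. The value $M^2$ is approached by locally stable equilibria with only two groups. There are also networks on which replicator dynamics incur nearly this loss forever from all but an arbitrarily small fraction of initial states.

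The upper bound $M^2$ covers every attribution that is monotone in the true VOT and is a mean-preserving contraction of it. One example is the observation of wage brackets. Another is to put weight $\lambda$ on a driver's true VOT and $1-\lambda$ on the mean. In the latter family, the price of anarchy has order $\Gamma^{1/2}$ at $\lambda=0$, order $\Gamma^{2/3}$ for every fixed $\lambda\in(0,1)$, and order $\Gamma$ at $\lambda=1$. We also compare planners on the same network. An equilibrium under any of these attributions costs at most $\Gamma^{2/3}$ times as much as the uninformed planner's equilibrium, and the exponent cannot be lowered (Observation \ref{obs:partial}). On series-parallel networks it never costs more (Observation \ref{obs:sp}). These are statements about a pricing rule. A planner who can compute the optimum can support it with fixed anonymous tolls \citep{yang2004}.

The loss comes from sorting. Under true externality charges, drivers with a high VOT gather on fast roads with high tolls, and the others gather on slow roads with low tolls. Each group then finds the other's roads expensive. A much shorter route that alternates between the two kinds of road attracts nobody, although the social cost would fall if everyone moved to such routes.

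It is known that marginal cost pricing with several VOTs leads to a nonconvex problem and can have several equilibria \citep{engelson2003,clark2009}. The closest quantitative result that we know is that of \citet{lazar2021}. They study vehicle types whose contributions to congestion differ by a factor of at most $k$, and they use a saddle point to bound the price of anarchy of variable marginal cost tolls from below by $k/(2\sqrt k-1)$. The analogous saddle point in our model gives only the lower bound $M$, which likewise has square-root order. We find a worst case of linear order, reach it with stable equilibria, and prove a matching upper bound.

\citet{han2008} bound the inefficiency of second-best tolls with several VOTs, and \citet{guo2009} bound the monetary cost of the flow that minimizes total time. Our benchmark $M$ is an elementary bound of the latter kind, and we claim no novelty for it. \citet{brown2019} show that tolls computed without knowledge of the network or of price sensitivities can be worse than no tolls, and that this can be avoided on parallel networks. Our comparison with the untolled equilibrium borrows their perversity index. They measure unweighted travel time and their planner does not know the drivers' VOTs, whereas our planner can cause a loss while charging the exact externalities. \citet{ferguson2019} study the value of information to a designer who uses it optimally, in which case it cannot hurt. In \citet{acemoglu2018}, information can hurt, but it is the drivers' information about routes.

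Section 2 presents the game and the pricing policies. Section 3 gives the upper bounds and the networks that approach them. Section 4 concludes. The longer proofs are collected in the Appendix.

\section{Congestion Game with Heterogeneous Values of Time}
We follow \citet{fujishima2025} and write $[R]=\{1,\dots,R\}$. Group $r\in[R]$ has mass $m_r>0$ and VOT $\theta_r$, where $\sum_r m_r=1$ and
\[
0<\theta_1<\dots<\theta_R\le\Gamma\theta_1 .
\]
For a quantity $g_r$ indexed by groups, let $\E[g]=\sum_r m_rg_r$. In particular, let $\bar\theta=\E[\theta]$ and $S=\E[\sqrt\theta]$.

All drivers travel from Home to Work in a finite directed graph, in which parallel edges are allowed. There are $K\ge1$ simple paths from Home to Work, and $\delta_k$ is the edge incidence vector of path $k$. The convex hull $\mathcal F$ of these vectors is the set of {\it unit flows}. A {\it population state} is a vector $z=(z_{rk})\ge0$ with $\sum_k z_{rk}=m_r$ for every $r$, and $Z$ is the set of population states. A state determines the edge vectors
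\begin{equation}
y^r=\sum_k z_{rk}\delta_k,\qquad y=\sum_r y^r,\qquad w=\sum_r\theta_ry^r .
\end{equation}
The travel time on edge $j$ is $\ell_jy_j$, where $\ell_j>0$ is its {\it slope}. For edge vectors, we write $\ip{f}{f'}=\sum_j\ell_jf_jf'_j$ and $\|f\|^2=\ip ff$. The travel time on path $k$ is then $\ip{y}{\delta_k}$.

\begin{rem}\normalfont
Fujishima takes every slope to be one. Rational slopes reduce to that case: multiply them by a common factor so that they become integers, and replace each edge by a chain of unit edges. This changes only the units of cost and time. All our examples can be chosen with rational slopes, so the worst-case results hold in his model as well.
\end{rem}

\subsection{Social cost}
Tolls are transfers, so the social cost, which is the negative of utilitarian welfare, is
\begin{equation}
SC(z)=\ip{y}{w}.
\end{equation}
Let $SC^\ast$ be its minimum on $Z$. Let $\pi$ be the unit flow that minimizes the total travel time $\|f\|^2$. It is the unique $\pi\in\mathcal F$ with $\ip{\pi}{f}\ge\|\pi\|^2$ for all $f\in\mathcal F$. The Cauchy--Schwarz inequality gives $y_jw_j\ge(\sum_r\sqrt{\theta_r}\,y_j^r)^2$, and $S^{-1}\sum_r\sqrt{\theta_r}\,y^r$ is a unit flow. Hence,
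\begin{equation}\label{eq:opt}
SC^\ast\ge S^2\|\pi\|^2 .
\end{equation}

Without tolls, $z$ is an equilibrium if and only if every used path is a fastest one. This means that $\ip yf\ge\|y\|^2$ for all $f\in\mathcal F$, or $y=\pi$. Every driver then spends time $\|\pi\|^2$, so all untolled equilibria have the social cost
\begin{equation}
SC^0=\bar\theta\,\|\pi\|^2 .
\end{equation}

\subsection{Pigouvian policies based on estimates}
The planner attributes the VOT $\hat\theta_r$ to members of group $r$. We call $\hat\theta$ an {\it estimate} if $\hat\theta_1\le\dots\le\hat\theta_R$ and
\begin{equation}\label{eq:contraction}
\sum_{s\le r}m_s(\hat\theta_s-\theta_s)\ge0\quad\text{for all }r\in[R],\text{ with equality for }r=R .
\end{equation}
These conditions imply $\theta_1\le\hat\theta_r\le\theta_R$. They hold if the planner divides the range of VOTs into intervals and attributes to each driver the mean VOT in her interval. They also hold for
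\begin{equation}
\hat\theta^\lambda_r=\lambda\theta_r+(1-\lambda)\bar\theta,\qquad \lambda\in[0,1].
\end{equation}

Let $\hat w=\sum_r\hat\theta_ry^r$. At every instant, each user of edge $j$ pays the estimated externality $\ell_j\hat w_j$, whatever her own group. The cost of path $k$ to group $r$ is therefore
\begin{equation}
C_{rk}(z)=\ip{\theta_ry+\hat w}{\delta_k}.
\end{equation}
A state is an {\it equilibrium} if every group uses only its cheapest paths. We call it {\it locally stable} if it is asymptotically stable under the replicator dynamics
\begin{equation}\label{eq:rep}
\dot z_{rk}=-z_{rk}\Big(C_{rk}(z)-\frac1{m_r}\sum_{k'}z_{rk'}C_{rk'}(z)\Big).
\end{equation}

The estimate $\hat\theta^1=\theta$ gives the adaptive Pigouvian policy. In this case $C_{rk}=\partial SC/\partial z_{rk}$, so $SC$ is nonincreasing along \eqref{eq:rep}. The estimate $\hat\theta^0$ gives the {\it uninformed policy}, which needs only aggregate traffic. It is Fujishima's aggregate-based toll with the population shares in place of the optimal composition of each path. Let $\PoA_\lambda(\Gamma)$ be the supremum of $SC(z)/SC^\ast$ over all games as above and all equilibria $z$ under $\hat\theta^\lambda$.

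\begin{obs}\label{obs:bench}
Every equilibrium under the uninformed policy has social cost $SC^0$. We have $SC^0\le M\cdot SC^\ast$, and $\PoA_0(\Gamma)=M$. Under every estimate, some equilibrium has social cost $SC^0$.
\end{obs}
\begin{proof}
Under the uninformed policy, $C_{rk}=(\theta_r+\bar\theta)\ip y{\delta_k}$, so the equilibria are the untolled ones. For the bound, we use the usual proof of the Kantorovich inequality. Normalize $\theta_1=1$. Taking expectations in $(\sqrt{\theta_r}-1)(\sqrt\Gamma-\sqrt{\theta_r})\ge0$ gives
\[
\bar\theta\le(1+\sqrt\Gamma)S-\sqrt\Gamma\le MS^2 ,
\]
and \eqref{eq:opt} applies. For equality, take two parallel edges of slope one, $\theta=(1,\Gamma)$, and $m_1=m_2\sqrt\Gamma$. Then $SC^0=\bar\theta/2=MS^2/2$, while giving each group its own edge costs $S^2/2$.

Finally, at a state with $y^r=m_r\pi$ for all $r$, we have $\hat w=\bar\theta\pi$ under every estimate. Such a state is therefore always an equilibrium.
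\end{proof}

Thus observations never improve the worst equilibrium of a game. We now determine how much they can worsen it.

\section{The cost of observing the population state}
\subsection{Upper bounds for general networks}
Fix an estimate and an equilibrium $z$. The average travel time, toll, and total cost of group $r$ are
\begin{equation}
T_r=\frac{\ip{y}{y^r}}{m_r},\qquad P_r=\frac{\ip{\hat w}{y^r}}{m_r},\qquad U_r=\theta_rT_r+P_r .
\end{equation}
Let $a=\ip y\pi$ and $b=\ip{\hat w}\pi$. No group gains by spreading over paths according to $\pi$, and $\theta_1y\le\hat w\le\theta_Ry$. Hence,
\begin{equation}\label{eq:ab}
0<U_r\le a\theta_r+b\quad\text{for all }r,\qquad 0<\theta_1a\le b\le\theta_Ra .
\end{equation}

The next observation relates the equilibrium flows to the costs $U_r$. Its right-hand sides involve only these costs and the true VOTs, which allows us to treat all estimates at once.

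\begin{obs}\label{obs:key}
At every equilibrium under every estimate, $2SC(z)\le\E[U]$, and
\begin{equation}\label{eq:key}
2\|\xi y+\zeta\hat w\|^2\le\E\Big[U\,\frac{(\xi+\zeta\theta)^2}{\theta}\Big]\qquad\text{for all }\xi,\zeta\in\mathbb R .
\end{equation}
\end{obs}
\begin{proof}
See Appendix.
\end{proof}

A network is {\it series-parallel} if it is built from single edges by connecting two-terminal networks in series or in parallel. Two independent paths are an example. On these networks, the worst equilibrium cost does not depend on what the planner observes.

\begin{obs}\label{obs:sp}
On a series-parallel network, every equilibrium $z$ under every estimate satisfies $SC(z)\le SC^0$.
\end{obs}
\begin{proof}
By induction, there is a unit flow under which all paths take the same time. In a series connection, we concatenate the two flows. In a parallel connection, we mix them in inverse proportion to their travel times. This flow satisfies the characterization of $\pi$, so $\ip\pi f=\|\pi\|^2$ for all $f\in\mathcal F$. Because $y$ and $\hat w/\bar\theta$ are unit flows, $a=\|\pi\|^2$ and $b=\bar\theta\|\pi\|^2$. Observation \ref{obs:key} and \eqref{eq:ab} give $2SC(z)\le a\bar\theta+b=2SC^0$.
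\end{proof}

For general networks, we use \eqref{eq:key} to bound $\|\pi\|$ from below, and convexity to replace the population by two groups with extreme VOTs. This yields the following.

\begin{obs}\label{obs:upper}
On every network, every equilibrium $z$ under every estimate satisfies $SC(z)\le M^2\cdot SC^\ast$.
\end{obs}
\begin{proof}
See Appendix.
\end{proof}

\begin{rem}\normalfont
The standard variational inequality argument \citep[e.g.,][]{correa2004} compares the equilibrium with an optimum $z^\ast$ edge by edge. For the adaptive Pigouvian policy, it gives
\[
2SC(z)\le\ip{y}{w^\ast}+\ip{w}{y^\ast}\le2(2M-1)\sqrt{SC(z)\,SC^\ast},
\]
and hence the bound $(2M-1)^2$. For large $\Gamma$, this is about four times $M^2$.
\end{rem}

\subsection{Two populations and a network with two interlaced roads}
Let $R=2$. Fix rational numbers $h_1,h_2>0$ and $\beta_1,\beta_2\in(0,\frac12)$. Write $\beta_r=N_r/(2d)$ with positive integers $N_1,N_2<d$, and let $n$ be a positive multiple of $2dN_1N_2$.

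The network has two {\it sides}. Side $r$ contains $n$ edges $(r,1),\dots,(r,n)$, called {\it segments}. No two segments share a node. We add the following edges whenever the segments concerned exist:
\begin{itemize}
\item an {\it entry ramp} from Home to the tail of $(r,i)$, for $i\le N_r$;
\item an {\it exit ramp} from the head of $(r,i)$ to Work, for $i>n-N_r$;
\item a {\it straight connector} from the head of $(r,i)$ to the tail of $(r,i+N_r)$;
\item a {\it crossing connector} from the head of $(r,i)$ to the tail of $(3-r,i+d)$.
\end{itemize}
The network is acyclic. We assign the {\it span} $N_r$ to segment $(r,i)$, the span $i$ to its entry ramp, and the span $n+1-i$ to its exit ramp. The slope of a segment or ramp on side $r$ is $h_rN_r$ times its span. Every connector has a small slope $\eta>0$.

A {\it lane} is a path without crossing connectors. Side $r$ has $N_r$ edge-disjoint lanes, each with total span $n+1+N_r$ and with $n/N_r-1$ connectors. In the {\it sorted state} $\tilde z$, group $r$ is divided equally among the lanes of side $r$. At this state, one unit of span on side $s$ costs a member of group $r$
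\begin{equation}
\gamma_{rs}=(\theta_r+\hat\theta_s)\,m_sh_s .
\end{equation}
Let $\rho=\beta_1^2h_1+\beta_2^2h_2$.

\begin{obs}\label{obs:network}
Suppose that
\begin{equation}\label{eq:cond}
\beta_1\gamma_{r1}+\beta_2\gamma_{r2}>\gamma_{rr}\qquad\text{for }r=1,2 .
\end{equation}
Then, for each $n$ and all sufficiently small $\eta$, the sorted state is a locally stable equilibrium. Moreover,
\[
SC(\tilde z)\ge n\sum_r\theta_rm_r^2h_r,\qquad
SC^\ast\le2\rho n\sum_r\theta_rm_r^2+O(1),\qquad
SC^0\le\bar\theta\rho n+O(1),
\]
where the $O(1)$ terms are bounded independently of $n$ and of $\eta\le1/n$.
\end{obs}
\begin{proof}
See Appendix.
\end{proof}

\begin{exa}[$m_1=\frac78,\ m_2=\frac18,\ \theta_1=1,\ \theta_2=49$]\normalfont
Consider the adaptive Pigouvian policy with $h_r=N_r=1$ and $d=2$, so that each side is a single road. By crossing to the other road and back, a driver replaces three segments of her own road by one segment of the other. At the sorted state, that segment costs her $\frac{25}7>3$ times as much as one of her own, whichever group she belongs to. Nobody crosses, although crossing at every opportunity would turn the two roads into four routes of about half the length. As $n\to\infty$, the sorted state costs at least $4-o(1)$ times the optimum and at least $\frac74-o(1)$ times the untolled equilibrium.
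\end{exa}

Adjusting the number of lanes brings such examples up to the bound of Observation \ref{obs:upper}. We can also make the inefficient outcome prevail from most initial states.

\begin{obs}\label{obs:tight}
Let $\Gamma>1$ and $\varepsilon\in(0,1)$. Consider two groups with $\theta=(1,\Gamma)$ and $m_1=m_2\sqrt\Gamma$ under the adaptive Pigouvian policy.
\begin{enumerate}
\item[(i)] On some acyclic network, a locally stable equilibrium has social cost at least $(M^2-\varepsilon)SC^\ast$.
\item[(ii)] On some acyclic network, if $z(0)$ is drawn uniformly from $Z$, then with probability at least $1-\varepsilon$ the solution of \eqref{eq:rep} satisfies
\[
SC(z(t))\ge(M^2-\varepsilon)\,SC^\ast\ge(M-\varepsilon)\,SC^0\qquad\text{for all }t\ge0 .
\]
\end{enumerate}
In particular, $\PoA_1(\Gamma)=M^2=\PoA_0(\Gamma)^2$.
\end{obs}
\begin{proof}
See Appendix.
\end{proof}

\subsection{Partial reliance on the observations}
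We finally compare an informed and an uninformed planner in the same game, and examine the policies between them. The same exponent appears in both problems.

\begin{obs}\label{obs:partial}
\leavevmode
\begin{enumerate}
\item[(i)] Every equilibrium $z$ under every estimate satisfies $SC(z)\le\Gamma^{2/3}SC^0$.
\item[(ii)] If $\lambda\in(0,1]$ and $\lambda^2\Gamma^{2/3}>52$, then some game with two groups has a locally stable equilibrium $z$ under $\hat\theta^\lambda$ with $SC(z)\ge\frac{\lambda^2}{52}\Gamma^{2/3}SC^0$.
\item[(iii)] For every $\lambda\in(0,1)$,
\[
\frac{\lambda^2}{52}\,\Gamma^{2/3}\le\PoA_\lambda(\Gamma)\le\frac{3}{(1-\lambda)^{4/3}}\,\Gamma^{2/3}.
\]
\end{enumerate}
\end{obs}
\begin{proof}
See Appendix.
\end{proof}

As $\Gamma\to\infty$, we have $\PoA_0(\Gamma)\sim\sqrt\Gamma/4$ and $\PoA_1(\Gamma)\sim\Gamma/16$. Any fixed positive weight on the observations thus raises the order of the worst loss, and putting full weight on them raises it again.

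\section{Conclusion}
With one origin, one destination, and travel times proportional to flows, replacing the mean VOT by the true VOTs in the Pigouvian formula squares the price of anarchy. The additional loss is absent on series-parallel networks, but on general networks it can persist from most initial states. Because the social cost never rises along the dynamics under the adaptive Pigouvian policy, a planner who introduces that policy at an untolled equilibrium cannot make matters worse. The danger arises when drivers are already sorted, for example when new connectors open between roads that are already priced.

We have not determined the exact constants in Observation \ref{obs:partial}. Our upper bounds also leave open the cases of nonlinear or affine travel times and of attributions that are not monotone in the true VOT.

\section*{Appendix}
\begin{proof}[Proof of Observation \ref{obs:key}]
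We use two inequalities that hold for every sequence $g_1\ge\dots\ge g_R$. Summation by parts and \eqref{eq:contraction} give
\begin{equation}\label{eq:abel}
\E[(\hat\theta-\theta)g]\ge0 .
\end{equation}
Because $\hat\theta$ is nondecreasing,
\begin{equation}\label{eq:cheb}
\E[(P-\hat\theta T)g]=\sum_{r,s}g_r(\hat\theta_s-\hat\theta_r)\ip{y^r}{y^s}
=\sum_{r<s}(g_r-g_s)(\hat\theta_s-\hat\theta_r)\ip{y^r}{y^s}\ge0 .
\end{equation}

Let $r<s$. Neither group gains by imitating the other, so
\[
\theta_r(T_r-T_s)\le P_s-P_r\le\theta_s(T_r-T_s).
\]
Hence $T_r\ge T_s$, and $P_s-P_r=\theta'(T_r-T_s)$ for some $\theta'\in[\theta_r,\theta_s]$. Applying \eqref{eq:cheb} with $g=1$ and \eqref{eq:abel} with $g=T$, we obtain $\E[P]\ge\E[\hat\theta T]\ge\E[\theta T]=SC(z)$. This proves $2SC(z)\le\E[U]$.

Next, define
\[
\phi(\theta,T,P)=\frac{\xi^2T}{\theta}-2\xi\zeta T-\zeta^2(\theta T+2P),
\]
which is nonincreasing in $\theta>0$ when $T\ge0$. For $r<s$ and $\theta'$ as above,
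\[
\phi(\theta',T_r,P_r)-\phi(\theta',T_s,P_s)=(T_r-T_s)\frac{(\xi-\zeta\theta')^2}{\theta'}\ge0 .
\]
Therefore $\phi_r\equiv\phi(\theta_r,T_r,P_r)$ satisfies
\[
\phi_r\ge\phi(\theta',T_r,P_r)\ge\phi(\theta',T_s,P_s)\ge\phi_s .
\]
Comparing the coefficients of $\xi^2$, $\xi\zeta$, and $\zeta^2$ verifies that, for each group,
\begin{equation}\label{eq:identity}
U\frac{(\xi+\zeta\theta)^2}{\theta}-2(\xi+\zeta\hat\theta)(\xi T+\zeta P)
=(\hat\theta-\theta)\phi+(P-\hat\theta T)\Big(\frac{\xi^2}\theta-\zeta^2\theta\Big).
\end{equation}
Both terms on the right have nonnegative expectations, by \eqref{eq:abel} and \eqref{eq:cheb}. Since
\[
\E[(\xi+\zeta\hat\theta)(\xi T+\zeta P)]=\sum_r(\xi+\zeta\hat\theta_r)\ip{\xi y+\zeta\hat w}{y^r}=\|\xi y+\zeta\hat w\|^2,
\]
inequality \eqref{eq:key} follows.
\end{proof}

\begin{proof}[Proof of Observation \ref{obs:upper}]
Let $\vartheta_1=\theta_1$, $\vartheta_2=\Gamma\theta_1$, and
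\begin{equation}\label{eq:kappa}
\kappa=\frac{1+\Gamma}{2\sqrt\Gamma}=2M-1>1 .
\end{equation}

{\it Step 1: Reduction to two VOTs.} Let $m_r'=m_rU_r/(a\theta_r+b)$. By \eqref{eq:ab}, $0<m_r'\le m_r$. Split each mass $m_r'$ between $\vartheta_1$ and $\vartheta_2$ so that its mean remains $\theta_r$, and let $\mu_1,\mu_2$ be the resulting total masses. Then $\sum_rm_r'F(\theta_r)\le\sum_i\mu_iF(\vartheta_i)$ for every convex function $F$. We apply this to the functions
\[
a\theta+b,\qquad-\sqrt\theta,\qquad\text{and}\qquad
(a\theta+b)\frac{(\xi+\zeta\theta)^2}{\theta}.
\]
The last one is convex because it equals $a(\xi+\zeta\theta)^2+b(\xi^2/\theta+2\xi\zeta+\zeta^2\theta)$. For $i=1,2$, put
\[
u_i=\frac{a\vartheta_i+b}{2\sqrt{\vartheta_i}},\qquad H_i=\mu_i\sqrt{\vartheta_i}\,u_i,\qquad g_i=\frac{\xi+\zeta\vartheta_i}{\sqrt{\vartheta_i}},
\]
and let $H=H_1+H_2>0$. Together with Observation \ref{obs:key} and $m_r'\le m_r$, the three functions give
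\begin{equation}\label{eq:three}
SC(z)\le H,\qquad S\ge\frac{H_1}{u_1}+\frac{H_2}{u_2},\qquad\|\xi y+\zeta\hat w\|^2\le H_1g_1^2+H_2g_2^2 .
\end{equation}

By \eqref{eq:ab}, there are $v_1,v_2\ge0$ with $a=\sum_iv_i/\sqrt{\vartheta_i}$ and $b=\sum_iv_i\sqrt{\vartheta_i}$. Let $V=v_1+v_2>0$. We have $u_1=v_1+\kappa v_2$, $u_2=\kappa v_1+v_2$, and $\ip{\xi y+\zeta\hat w}\pi=v_1g_1+v_2g_2$. As $(\xi,\zeta)$ ranges over $\mathbb R^2$, so does $g=(g_1,g_2)$. The Cauchy--Schwarz inequality thus yields
\begin{equation}\label{eq:cs}
(v_1g_1+v_2g_2)^2\le\|\pi\|^2(H_1g_1^2+H_2g_2^2)\qquad\text{for all }g\in\mathbb R^2 .
\end{equation}

{\it Step 2: The two-point inequality.} Let
\[
A=\frac{H_1-H_2}H\in[-1,1],\qquad B=\frac{v_1-v_2}V\in[-1,1],\qquad\chi=\frac{\kappa-1}{\kappa+1}\in(0,1).
\]
Then $u_1=VM(1-\chi B)$ and $u_2=VM(1+\chi B)$, so \eqref{eq:three} gives
\begin{equation}\label{eq:S}
S\ge\frac{HJ}{VM},\qquad\text{where }J=\frac{1+\chi AB}{1-\chi^2B^2}>0 .
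\end{equation}
We claim that $V^2\le HJ^2\|\pi\|^2$. If $AB\ge0$, then $J\ge1$, and the claim follows from \eqref{eq:cs} with $g=(1,1)$. If $AB<0$, then \eqref{eq:cs} with $g=(1-A,1+A)$ gives
\[
V^2\le V^2(1-AB)^2\le H(1-A^2)\|\pi\|^2 .
\]
In addition, $1-A^2\le J^2$, because
\[
(1+\chi AB)^2-(1-A^2)(1-\chi^2B^2)=(A+\chi B)^2\ge0
\]
and $0<1-\chi^2B^2\le1$. This proves the claim. By \eqref{eq:opt}, \eqref{eq:S}, and \eqref{eq:three},
\[
M^2SC^\ast\ge M^2S^2\|\pi\|^2\ge\frac{H^2J^2\|\pi\|^2}{V^2}\ge H\ge SC(z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Observation \ref{obs:network}]
{\it Step 1: Equilibrium.} We first set $\eta=0$. Fix a group $r$ and let $s=3-r$. Because $\beta_1+\beta_2<1$, condition \eqref{eq:cond} implies $\gamma_{rs}>\gamma_{rr}$. At $\tilde z$, a lane of side $r$ costs this group $\gamma_{rr}(n+1+N_r)$.

Take any other path and cut it at its crossing connectors. Suppose that $I_r$ of the pieces lie on side $r$ and $I_s$ on side $s$. Then $I_s\ge1$ and $I_r\le I_s+1$. Let $L_r$ and $L_s$ be the total spans of the path on the two sides. Clearly $L_s\ge I_sN_s$.

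The segments of one piece have a total span equal to the increase of the segment index along that piece, plus $N_r$ or $N_s$ according to its side. Each of the $I_r+I_s-1$ crossings raises the index by $d$. Adding the two ramps, we obtain
\begin{align*}
L_r+L_s&=n+1+I_rN_r+I_sN_s-(I_r+I_s-1)d\\
&\ge n+1+N_r+I_s(N_r+N_s-2d),
\end{align*}
where the inequality uses $N_r<d$ and $I_r\le I_s+1$. The path costs group $r$ the amount $\gamma_{rr}(L_r+L_s)+(\gamma_{rs}-\gamma_{rr})L_s$. This exceeds the cost of its own lanes by at least
\[
I_s(N_r\gamma_{rr}+N_s\gamma_{rs}-2d\gamma_{rr}),
\]
which is positive by \eqref{eq:cond}. These finitely many strict inequalities persist for small $\eta>0$, and the lanes of side $r$ remain equally costly. Hence $\tilde z$ is an equilibrium.

{\it Step 2: Stability.} The Jacobian of \eqref{eq:rep} on $Z$ at $\tilde z$ is block triangular. Each pair $(r,k)$ with $\tilde z_{rk}=0$ contributes the eigenvalue $U_r-C_{rk}(\tilde z)<0$. On the face where each group uses only its own lanes, the groups do not interact, and each chooses among identical disjoint lanes. If $\Lambda_r$ is the total slope of such a lane, the remaining eigenvalues are $-(\theta_r+\hat\theta_r)\Lambda_rm_r/N_r<0$. Hence $\tilde z$ is locally stable.

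{\it Step 3: Social costs.} At $\tilde z$, the travel time of group $r$ is at least $nh_rm_r$, which gives the first bound.

For $r\in\{1,2\}$ and $i\in[d]$, consider the following path. It follows a lane from Home to segment $(r,i)$, takes crossing connectors until it reaches index $i+n-d$, and then follows a lane to Work. Let $f^r$ be the average of the incidence vectors of the $d$ such paths that start on side $r$.

Each segment with index in $(d,n-d]$ lies on exactly one of these $2d$ paths. Each path contains at most $n/(2d)$ such segments from each side, and a segment on side $s$ has slope $4d^2\beta_s^2h_s$. All other edges of the network have total slope $O(1)$, since there are at most $4n$ connectors and $\eta\le1/n$. Therefore,
\[
\|f^r\|^2\le d\cdot\frac1{d^2}\cdot\frac n{2d}\cdot4d^2\rho+O(1)=2\rho n+O(1),\qquad\ip{f^1}{f^2}=O(1).
\]
A state with $y^r=m_rf^r$ gives the bound on $SC^\ast$. The inequality $\|\pi\|\le\|(f^1+f^2)/2\|$ gives the bound on $SC^0$.
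\end{proof}

\begin{proof}[Proof of Observation \ref{obs:tight}]
(i) Here $m_r\sqrt{\theta_r}=S/2$ for both groups. Take $h_1=h_2=1$ and $\beta_1=\beta_2=\beta$, so that $N_1=N_2=N$ and $\rho=2\beta^2$. With $\kappa$ as in \eqref{eq:kappa}, we have $\gamma_{rr}=S\sqrt{\theta_r}$ and $\gamma_{rs}=\kappa S\sqrt{\theta_r}$ for $s\ne r$. Condition \eqref{eq:cond} becomes $2M\beta>1$.

Choose a rational $\beta\in(\frac1{2M},\frac12)$ with $1/(4\beta^2)>M^2-\varepsilon$. Observation \ref{obs:network} gives $SC(\tilde z)\ge nS^2/2$ and $SC^\ast\le4\beta^2\cdot nS^2/2+O(1)$. We can thus fix $n$ such that
\begin{equation}\label{eq:n}
nS^2/2\ge(M^2-\varepsilon)SC^\ast\qquad\text{for all }\eta\le1/n .
\end{equation}
Taking $\eta$ small proves (i). Together with Observations \ref{obs:bench} and \ref{obs:upper}, it also proves the last assertion.

(ii) Keep $\beta$ and $n$. We call the game with $\eta=0$ the {\it limit game} and denote its social cost by $SC_{\lim}$. Let $z^{\mathrm{in}}$ be the state in which each group puts the fraction $2/(3N)$ on each lane of side 1 and the fraction $1/(3N)$ on each lane of side 2.

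{\it Step 1: In the limit game, the solution from $z^{\mathrm{in}}$ converges to $\tilde z$.} This solution uses only lanes and treats the lanes of each side symmetrically. Let $(1+\sigma_r)/2$ be the fraction of group $r$ on side $r$. With $c=S(n+1+N)/2$, the dynamics \eqref{eq:rep} become
\begin{equation}
\dot\sigma_r=c\sqrt{\theta_r}\,(1-\sigma_r^2)(\kappa\sigma_{3-r}-\sigma_r),\qquad\sigma(0)=(\tfrac13,-\tfrac13).
\end{equation}
Let $W=\artanh\sigma_1+\artanh\sigma_2$. Then $W(0)=0$ and
\[
\dot W=\frac{c(\theta_2-\theta_1)}2\Big(\frac{\sigma_1}{\sqrt{\theta_1}}-\frac{\sigma_2}{\sqrt{\theta_2}}\Big).
\]
As long as $\sigma_1>0\ge\sigma_2$, the function $W$ increases strictly and $\sigma_1\ge\tanh W$, so $\sigma_1$ stays bounded away from zero. Meanwhile, $\artanh\sigma_2$ increases at a rate of at least $c\kappa\sqrt{\theta_2}\,\sigma_1$. Hence both coordinates become positive in finite time. From then on, a coordinate with $\sigma_r\le\sigma_{3-r}$ satisfies
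\[
\dot\sigma_r\ge c\sqrt{\theta_1}\,(\kappa-1)\sigma_r(1-\sigma_r^2).
\]
Thus $\min(\sigma_1,\sigma_2)$ increases to one.

{\it Step 2: A neighborhood of $\tilde z$.} In the limit game, $C_{rk}=\partial SC_{\lim}/\partial z_{rk}$. By Step 1 of the preceding proof, every path that a group does not use at $\tilde z$ is strictly more expensive than its own lanes. On the face where each group uses only its own lanes, $SC_{\lim}$ has a positive definite Hessian. These are the second-order sufficient conditions for $\tilde z$ to be a strict local minimizer.

Hence there are a closed ball $\mathcal B$ around $\tilde z$ in the state space and a number $\alpha>0$ such that $SC_{\lim}\ge SC_{\lim}(\tilde z)$ on $\mathcal B$ and $SC_{\lim}\ge SC_{\lim}(\tilde z)+2\alpha$ on its bounding sphere. Let $\mathcal O$ be the set of states inside that sphere with $SC_{\lim}<SC_{\lim}(\tilde z)+\alpha$. By Step 1, the solution from $z^{\mathrm{in}}$ lies in $\mathcal O$ at some time $t_0$.

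{\it Step 3: Enlarging the network.} Replace the first straight connector of each lane of side 1 by $2D$ parallel copies, and every other straight connector by $D$ parallel copies. Give all connectors the slope $\eta\le1/n$. Adding edges cannot raise $SC^\ast$, so \eqref{eq:n} still holds. For a state $z$ of the enlarged game, let $\bar z$ be the state of the limit game obtained by summing over the copies of each path.

A lane of side 1 has $2D^{n/N-1}$ copies, and a lane of side 2 has $D^{n/N-1}$. A path with a crossing has at most $(n-1-d)/N<n/N-1$ straight connectors, so it has $O(D^{n/N-2})$ copies. If $z(0)$ is uniform, then $\bar z_r(0)/m_r$ has the Dirichlet distribution whose parameters are these numbers of copies. As $D\to\infty$, its mean tends to $z^{\mathrm{in}}_r/m_r$ and its variances tend to zero. Hence $\bar z(0)\to z^{\mathrm{in}}$ in probability.

{\it Step 4: Trapping the solution.} A path contains at most $n$ connectors, each carrying a flow of at most one. Its cost at $z$ therefore exceeds the corresponding cost at $\bar z$ in the limit game by an amount in $[0,2\theta_2n\eta]$. It follows that $\bar z(t)$ satisfies the replicator equation of the limit game up to an error $O(\eta)$ that is uniform in $D$. Similarly,
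\begin{equation}\label{eq:sandwich}
SC_{\lim}(\bar z)\le SC(z)\le SC_{\lim}(\bar z)+\theta_2n\eta .
\end{equation}
By Gronwall's inequality, we can fix a rational $\eta\le1/n$ with $0<\theta_2n\eta<\alpha$ and a neighborhood of $z^{\mathrm{in}}$, both independent of $D$, such that $\bar z(t_0)\in\mathcal O$ whenever $\bar z(0)$ lies in that neighborhood. By Step 3, this event has probability at least $1-\varepsilon$ for large $D$.

On this event, $SC(z(t_0))<SC_{\lim}(\tilde z)+2\alpha$. Because $SC(z(t))$ is nonincreasing, \eqref{eq:sandwich} prevents $\bar z(t)$ from reaching the bounding sphere of $\mathcal B$ after $t_0$. Consequently,
\[
SC(z(t))\ge SC_{\lim}(\tilde z)\ge nS^2/2
\]
for $t\ge t_0$, and by monotonicity for all $t\ge0$. The first inequality in (ii) follows from \eqref{eq:n}, and the second from $SC^0\le M\cdot SC^\ast$.
\end{proof}

\begin{proof}[Proof of Observation \ref{obs:partial}]
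(i) Rescale the VOTs and the slopes so that $\bar\theta=1$ and $\|\pi\|=1$. Then $SC^0=1$, $\theta_1\le1\le\theta_R$, $a\le\|y\|$, and $b\le\|\hat w\|$. By \eqref{eq:key} and \eqref{eq:ab},
\begin{equation}\label{eq:a2b2}
2a^2\le\E[U/\theta]\le a+\frac b{\theta_1}\le\frac{2b}{\theta_1},\qquad
2b^2\le\E[U\theta]\le a\theta_R+b\le2a\theta_R .
\end{equation}
Hence $a^3\le\theta_R/\theta_1^2\le\Gamma^2$ and $b^3\le\theta_R^2/\theta_1\le\Gamma^2$. Therefore,
\[
SC(z)\le\tfrac12\E[U]\le\tfrac12(a+b)\le\Gamma^{2/3}.
\]

(ii) Let $\theta=(1,\Gamma)$ and $m_1=\Gamma m_2$. Then $m_1>\frac12$, $\bar\theta=2m_1$, $\hat\theta_1\le2$, and $\lambda\Gamma\le\hat\theta_2\le\Gamma$. Take
\[
h_1=1,\qquad h_2=\Gamma^{2/3},\qquad\beta_1=2\Gamma^{-1/3},\qquad\beta_2=3\lambda^{-1}\Gamma^{-2/3}.
\]
The assumption $\lambda^2\Gamma^{2/3}>52$ gives $\beta_1,\beta_2<\frac12$. We have
\[
\beta_2\gamma_{12}\ge3m_1\ge\gamma_{11},\qquad\beta_1\gamma_{21}\ge2m_1\Gamma^{2/3}\ge\gamma_{22}.
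\]
Since $\beta_r\gamma_{rr}>0$, condition \eqref{eq:cond} holds. Moreover, $\rho=(4+9\lambda^{-2})\Gamma^{-2/3}\le13\lambda^{-2}\Gamma^{-2/3}$, so
\[
\frac{\sum_r\theta_rm_r^2h_r}{\bar\theta\rho}\ge\frac{m_1}{2\rho}>\frac{\lambda^2}{52}\Gamma^{2/3}.
\]
This inequality and \eqref{eq:cond} are strict, so they survive when $h_r$ and $\beta_r$ are replaced by nearby rational numbers. Observation \ref{obs:network}, with $n$ large and $\eta$ small, proves the claim.

(iii) The lower bound follows from (ii) and $SC^0\ge SC^\ast$ if $\lambda^2\Gamma^{2/3}>52$, and it is trivial otherwise. For the upper bound, normalize as in (i) and put $\omega=1-\lambda$. Because $\hat w\ge\omega y$, we have $b\ge\omega a$, $P_r\ge\omega T_r$, and
\[
\omega a^2\le\ip y{\hat w}=\E[P]\le\E[U]\le a+b\le\frac{2b}\omega .
\]
Combining this with $b^2\le a\theta_R$ from \eqref{eq:a2b2} gives
\[
a\le2\omega^{-4/3}\theta_R^{1/3},\qquad b\le2\omega^{-2/3}\theta_R^{2/3}.
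\]
Next, $(\theta_r+\omega)T_r\le U_r\le a\theta_r+b$ and $\theta_r+\omega\ge2\sqrt{\omega\theta_r}$. Hence $\theta_rT_r\le a\theta_r+b\sqrt{\theta_r}/(2\sqrt\omega)$. Taking expectations and using \eqref{eq:opt},
\[
\frac{SC(z)}{SC^\ast}\le\frac a{S^2}+\frac b{2\sqrt\omega\,S}\le\omega^{-4/3}\Big(\frac{2\theta_R^{1/3}}{S^2}+\frac{\theta_R^{2/3}}S\Big).
\]
Finally, $S^{-2}\le1/\theta_1$, and $S^{-2}\le\theta_R$ because $1=\E[\theta]\le\sqrt{\theta_R}\,S$. Therefore,
\[
\frac{\theta_R^{1/3}}{S^2}\le\theta_R^{1/3}\cdot\theta_R^{1/3}\theta_1^{-2/3}\le\Gamma^{2/3},\qquad
\frac{\theta_R^{2/3}}S\le\theta_R^{2/3}\theta_1^{-1/2}\le\Gamma^{2/3},
\]
where the last inequality uses $\theta_1\le1$. This proves the upper bound.
\end{proof}

\end{document}
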